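\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\reals}{\mathbf{R}}
\newcommand{\symm}{\mathbf{S}}
\newcommand{\idm}{\mathbf{I}}
\newcommand{\Tr}{\mathop{\bf Tr}}
\newcommand{\diag}{\mathop{\bf diag}}
\newcommand{\Card}{\mathop{\bf Card}}
\newcommand{\Expect}{\mathop{\bf E}}
\newcommand{\Prob}{\mathop{\bf Prob}}
\newcommand{\lk}{\lambda^k_{\max}}

\title{The Worst-Case Gap of the Sparse Eigenvalue Relaxation\\ on Indefinite Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the largest ratio $\Gamma(k,p)$ between the standard semidefinite bound on the $k$-sparse maximum eigenvalue and its true value, over symmetric $p\times p$ matrices with nonnegative diagonal. When $k\geq4$ and $p\geq k^2(\log k)^C$ for an absolute constant $C$, we show that $\Gamma(k,p)$ equals $k\min\{1,\log(p/k^2)/\log k\}^2$ up to constant factors. For all $4\leq k\leq p$, it equals $\min\{k,p/k\}$ up to a power of $\log k$. Its maximum over $k$ is thus $\sqrt p$ up to logarithmic factors, whereas the ratio is $O(p^{1/3})$ on positive semidefinite matrices.
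\end{abstract}

\section{Introduction}
This paper measures how far the usual semidefinite bound on a sparse eigenvalue can be from the true value when the matrix is indefinite. Indefinite matrices arise in subset selection, and also when one bounds the smallest sparse eigenvalue of a design.

For $A\in\symm_p$ and $2\leq k\leq p$, the sparse maximum eigenvalue and its relaxation by \citet{dasp07} are
\begin{align}
\lk(A)&=\max\{x^TAx:\ \|x\|_2=1,\ \Card(x)\leq k\},\nonumber\\
SDP_k(A)&=\max\{\Tr AZ:\ \Tr Z=1,\ \|Z\|_1\leq k,\ Z\succeq0\}.\label{eq:relax}
\end{align}
Adding $t\idm$ to $A$ adds $t$ to both values, so their ratio needs a normalization. We require a nonnegative diagonal, which can always be arranged by such a shift, and define
\[
\Gamma(k,p)=\sup\left\{\frac{SDP_k(A)}{\lk(A)}:\ A\in\symm_p,\ A\neq0,\ \diag(A)\geq0\right\}.
\]

\citet{bach10} bound subset selection problems by applying~\eqref{eq:relax} to an indefinite matrix, and then study the approximation ratio of~\eqref{eq:relax}. They give the ratio $p/k$ for positive semidefinite matrices, and asymptotically for entrywise nonnegative ones when $k\geq p^{1/3}$. For other matrices, their bounds either have order $(p/k)^2$ or carry an additive term. An averaging argument, as in \citet{blek20}, restores the order $p/k$. Together with a trivial bound, this gives $\Gamma(k,p)=O(\min\{k,p/k\})$.

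Later work concentrates on positive semidefinite matrices. \citet{delp25} round~\eqref{eq:relax} within a factor $k$. \citet{li20} prove the bound $\min\{k,p/k\}$ for a related relaxation, and \citet{cifu26} bound the gap of another. On the negative side, \citet{chan16} construct a gap of $\exp\exp(\Omega(\sqrt{\log\log p}))$, and the sample covariance matrices analyzed by \citet{krau15} give polynomial gaps. \citet{band24} use random sign matrices for a related question on rank-one decompositions. On all these matrices the ratio is $O(\sqrt k)$, hence $O(p^{1/3})$. We know of no earlier example whose ratio exceeds this order in $p$.

Our main result, Theorem~\ref{th:main}, determines the gap up to absolute constant factors when $k\geq4$ and $p\geq k^2(\log k)^C$:
\begin{equation}\label{eq:main}
\Gamma(k,p)\asymp k\,\min\left\{1,\frac{\log(p/k^2)}{\log k}\right\}^2.
\end{equation}
For example, if $p=k^{2+\epsilon}$ with $0<\epsilon\leq1$ fixed and $k$ large, the gap has order $\epsilon^2k$. In the worst case, the relaxation is then only a constant factor better than the bound $k\max_{ij}|A_{ij}|$. For all $4\leq k\leq p$, we show that $\min\{k,p/k\}$ cannot be improved by more than a power of $\log k$. In particular, the ratio $p/k$ is optimal up to logarithms for every $k\geq\sqrt p$. Some logarithmic saving does occur, since we also prove $\Gamma(k,p)=O(\sqrt p/\log p)$ for all $k$. We do not determine the power of the logarithm when $p<k^2(\log k)^C$, and our constants are large.

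The lower bounds come from a nearly sharp separation between local and global positivity. We construct an $n\times n$ matrix whose principal submatrices of size $k$ are all positive semidefinite, but which has a negative inner product with a positive semidefinite matrix having $O(1)$ nonzero entries per row. The closest precedent is the construction of \citet{char09} on sparse random graphs, where $k$ is a small power of $n$. A recent construction \citep{doc26} uses graphs of girth larger than $k$. Here $k$ can be as large as $n/(\log n)^{O(1)}$, and this is what places the transition in~\eqref{eq:main} at $p\approx k^2$.

Section~\ref{s:upper} proves the upper bounds and Section~\ref{s:local} contains the construction. Section~\ref{s:tight} combines them. Section~\ref{s:struct} shows that positive semidefinite matrices and subset selection matrices satisfy better bounds, so that our examples belong to neither class.

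\subsection*{Notations}
We write $\symm_p$ for the real symmetric $p\times p$ matrices and $\Card(x)$ for the number of nonzero entries of $x$. For a matrix $Y$, $\|Y\|$ is the spectral norm, $\|Y\|_1=\sum_{ij}|Y_{ij}|$, and $|Y|$ is the entrywise absolute value. Inequalities such as $|Y|\leq G$ are entrywise. A contraction is a matrix with $\|Y\|\leq1$. The symbol $\log$ is the logarithm in base two. The letters $c,C$ denote positive absolute constants, which may change between statements.

\section{Relaxation \& Upper Bounds}\label{s:upper}
We begin with the elementary bounds. The first uses Maurey's sampling argument \citep{pisi81}.

\begin{proposition}\label{prop:basic}
Let $A\in\symm_p$ with $\diag(A)\geq0$, and let $2\leq k\leq p$. For all $x\in\reals^p$,
\begin{equation}\label{eq:maurey}
x^TAx\leq\lk(A)\left(\|x\|_2^2+\frac{\|x\|_1^2}{k-1}\right).
\end{equation}
Moreover, $\Gamma(k,p)\leq\min\{k,3p/k\}$.
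\end{proposition}
\begin{proof}
For $x\neq0$, draw $i_1,\ldots,i_k$ independently with probabilities $|x_i|/\|x\|_1$, and let $z=k^{-1}\|x\|_1\sum_r\mathrm{sign}(x_{i_r})e_{i_r}$. Then $\Card(z)\leq k$ and
\[
\Expect[zz^T]=\frac{k-1}{k}xx^T+\frac{\|x\|_1}{k}\diag(|x|).
\]
Taking expectations in $z^TAz\leq\lk(A)\|z\|_2^2$ and using $\diag(A)\geq0$ gives~\eqref{eq:maurey}. Hence
\[
SDP_k(A)\leq\lambda_{\max}(A)\leq\left(1+\frac p{k-1}\right)\lk(A)\leq\frac{3p}{k}\lk(A).
\]
The vectors $e_i$ and $(e_i\pm e_j)/\sqrt2$ show that $\lk(A)\geq\max_{ij}|A_{ij}|$, and the constraint $\|Z\|_1\leq k$ gives $SDP_k(A)\leq k\max_{ij}|A_{ij}|$.
\end{proof}

To improve on this, we factor most of a feasible $Z$ using a polynomial of low degree, so that the factors have small $\ell_1$ norm. Local certificates for spectral inequalities appear in a different setting in \citet{odon19}.

\begin{proposition}\label{prop:upper}
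For $2\leq k\leq p$ and $0<\delta\leq1$,
\[
\Gamma(k,p)\leq Ck\,\frac{\log^2(4/\delta)}{\log^2k}+\frac{2\delta p}{k}.
\]
\end{proposition}
\begin{proof}
Since $\Gamma(k,p)\leq k$, we may assume $k\geq36$. Let $L$ be the largest odd integer with $6^L\leq\sqrt k$, and set $\eta=(\ln(4/\delta)/L)^2$. For the same reason we may assume $\eta\leq1$. With $T_L$ the Chebyshev polynomial, define
\[
r(t)=\frac\delta2\bigl(1+T_L(1-2t)\bigr),\qquad f(t)=t+\eta-t\,r(t).
\]
We have $0\leq r\leq\delta$ on $[0,1]$, $r\leq0$ on $[1,\infty)$, and $r\geq0$ on $[-\eta,0]$. We also have $r\geq1$ on $(-\infty,-\eta]$, because
\[
T_L(1+2\eta)\geq\tfrac12(1+2\sqrt\eta)^L\geq\tfrac12e^{L\sqrt\eta}=2/\delta.
\]
So $f\geq0$ on $\reals$, and $f\leq2$ on $[0,1]$. It follows that $f=q_1^2+q_2^2$ for real polynomials of degree at most $(L+1)/2$ that are bounded by $\sqrt2$ on $[0,1]$. Their coefficients in the basis $T_j(1-2t)$ are at most $2\sqrt2$ in magnitude. The absolute values of the monomial coefficients of $T_j(1-2t)$ sum to $T_j(3)\leq6^j$. Those of each $q_s$ therefore sum to at most $4\cdot6^{(L+1)/2}$.

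Now let $\diag(A)\geq0$ and $\lk(A)=1$, and let $Z$ be feasible in~\eqref{eq:relax}. Discard the indices of zero rows of $Z$. Let $\Delta$ be diagonal with $\Delta_{ii}=\sum_j|Z_{ij}|$, and put $W=\Delta^{-1/2}Z\Delta^{-1/2}$. Then $\Tr\Delta\leq k$. Since $\Delta-Z$ is diagonally dominant, $0\preceq W\preceq\idm$. We have
\[
Z+\eta\Delta=\sum_{s=1}^2\sum_ix_{s,i}x_{s,i}^T+R,
\]
where $R=\Delta^{1/2}Wr(W)\Delta^{1/2}$ and
\[
x_{s,i}=\Delta^{1/2}q_s(W)e_i=q_s(Z\Delta^{-1})\Delta^{1/2}e_i.
\]
The matrix $Z\Delta^{-1}$ does not increase $\ell_1$ norms, so
\[
\sum_{s,i}\|x_{s,i}\|_1^2\leq2\cdot16\cdot6^{L+1}\Tr\Delta\leq192\,k^{3/2}.
\]
Also $0\preceq R\preceq\delta Z$, so $R$ is a sum of terms $xx^T$ with $\sum\|x\|_1^2\leq p\Tr R\leq\delta p$. Applying~\eqref{eq:maurey} to every term yields
\[
\Tr AZ\leq\Tr A(Z+\eta\Delta)\leq1+\eta k+\frac{192\,k^{3/2}+\delta p}{k-1}.
\]
The result follows because $L\geq c\log k$ and $\sqrt k\leq Ck/\log^2k$.
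\end{proof}

\section{Locally Semidefinite Matrices}\label{s:local}
This section proves the following statement.

\begin{proposition}\label{prop:core}
Let $k\geq4$ and $g\geq100+3\log\log k$ be integers. There are $n\leq2^{Cg}k$ and matrices $M,Z\in\symm_n$ such that
\begin{enumerate}
\item[(a)] $M$ has unit diagonal, and $x^TMx\geq0$ whenever $\Card(x)\leq k$;
\item[(b)] $Z\succeq0$, $\Tr Z=1$, and $Z$ has at most $\kappa=2^{13}+1$ nonzero entries per row;
\item[(c)] $\Tr MZ\leq-c\min\{1,g/\log k\}^2$.
\end{enumerate}
\end{proposition}

We place a sparse orthogonal matrix with random signs on each edge of a graph of large girth. The associated Laplacian has a spectral gap, and subtracting this gap gives $Z$. The matrix $M$ sums the products along all short nonbacktracking walks. We first show that $M$ is almost positive semidefinite if most signs are replaced by zeros. We then show that, for a fixed test vector, this replacement can be made with little effect.

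\subsection{Products of random layers}
Let $m$ be a power of two. Let $H\in\symm_m$ be block diagonal with all blocks equal to $\frac1{\sqrt2}\left(\begin{smallmatrix}1&1\\1&-1\end{smallmatrix}\right)$. A \emph{random layer} is a matrix $\Pi H\Pi'$, where $\Pi$ and $\Pi'$ are independent uniform permutation matrices. The transpose of a random layer is again a random layer. The next lemma says that little mass passes through $O(\log m)$ layers if it must stay on few coordinates. Its repeated use of expansion is in the spirit of \citet{guru10}.

\begin{lemma}\label{lem:decay}
Let $d=2^s$ with $s\geq32$ an integer and $d^{12}\leq m$. Let $w=17\log m$, and let $V_1,\ldots,V_w$ be independent random layers. With probability at least $1-1/m$, the bound
\[
\|W_w\cdots W_1\|\leq w^2d^{-1/4}
\]
holds for all contractions $W_t$ with $|W_t|\leq|V_t|$ that have at most $m/d^{12}$ nonzero entries each.
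\end{lemma}
\begin{proof}
Let $h=\lceil8\log m/s\rceil$, so that $(2h+1)s\leq w$. For $1\leq j\leq2h+1$, put $G_j=|V_{js}|\cdots|V_{(j-1)s+1}|$. The nonzero entries of $G_j$ define a bipartite graph of maximum degree at most $d$, whose $2m$ vertices are the rows and columns. For a set $B$ of vertices, let $N_j(B)$ be the set of vertices within distance two of $B$. Then $|N_j(B)|\leq d^3|B|$. We first check two properties.

\emph{(P1) All entries of $G_j$ are at most $8d^{-1/2}$.}
An entry is $d^{-1/2}$ times a number of paths through the $s$ layers. Fix an input index. Say that a layer has a collision if both inputs of one of its $2\times2$ blocks can be reached from this index. Given the earlier layers, this has probability at most $\binom d2/(m-1)\leq d^2/m$. The largest path count can increase only at a collision, and then it at most doubles. The probability that four layers have collisions is at most $(sd^2/m)^4\leq m^{-3}$. So (P1) fails for a given $j$ with probability at most $m^{-2}$.

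\emph{(P2) If $b\leq m/d^{12}$ and $|B|,|B'|\leq b$, then at most $8b$ indices are both a row in $N_j(B)$ and a column in $N_{j+1}(B')$.}
We may assume $|B|=|B'|=b\geq1$. The joint law of $G_j$ and $G_{j+1}$ is unchanged if the columns of $G_{j+1}$ are relabeled by a further uniform permutation. Over this permutation, a given pair of sets fails with probability at most
\[
\binom{bd^3}{8b}\left(\frac{bd^3}m\right)^{8b}\leq\left(\frac{d^6b}m\right)^{8b}\leq\left(\frac bm\right)^{4b}.
\]
There are at most $(2em/b)^{2b}$ pairs. So (P2) fails for a given $j$ with probability at most $\sum_{1\leq b\leq m/d^{12}}(2eb/m)^{2b}\leq60/m^2$.

Both properties therefore hold for all $j$ with probability at least $1-1/m$, and we now assume that they do. Let $\alpha(r,b)$ be the supremum of the norms of products $Y_{i+r}\cdots Y_{i+1}$, where each $Y_j$ is a contraction with $|Y_j|\leq G_j$ that has at most $b$ nonzero rows and at most $b$ nonzero columns. We claim that
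\begin{equation}\label{eq:rec}
\alpha(r,b)\leq8rd^{-1/4}+\alpha(r-2,bd^{-1/8})\qquad\text{for }r\geq3,\ b\leq m/d^{12}.
\end{equation}

Consider the bipartite graph of $Y_j$, with all vertices initially unmarked. While some vertex has more than $d^{1/4}$ unmarked neighbors, add it to a set $B_j$ and mark its neighbors. This ends with $|B_j|\leq2bd^{-1/4}$. Let $Y_j'$ be the contraction obtained from $Y_j$ by setting to zero the rows and columns outside $N_j(B_j)$. Every nonzero entry of $Y_j-Y_j'$ joins two unmarked vertices. This difference thus has at most $d^{1/4}$ nonzero entries in each row and column, and (P1) gives $\|Y_j-Y_j'\|\leq8d^{-1/4}$.

Replacing every $Y_j$ by $Y_j'$ changes the product by at most $8rd^{-1/4}$. By (P2), at most $16bd^{-1/4}\leq bd^{-1/8}$ indices are both a nonzero row of $Y_j'$ and a nonzero column of $Y_{j+1}'$. We can restrict to these indices between consecutive factors without changing the product. Dropping the first and last factors proves~\eqref{eq:rec}.

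Apply~\eqref{eq:rec} $h$ times, starting from $r=2h+1$ and $b=m/d^{12}$. We reach $r=1$ and $b<1$, where $\alpha$ vanishes. Hence $\alpha(2h+1,m/d^{12})\leq8h(2h+1)d^{-1/4}\leq w^2d^{-1/4}$. To conclude, group the first $(2h+1)s$ matrices $W_t$ into products of $s$ factors. The remaining factors are contractions.
\end{proof}

\subsection{Construction}
Fix $k$ and $g$ as in Proposition~\ref{prop:core}. Set
\[
D=2^{12},\qquad Q=D^{2g},\qquad K=kQ^{16}.
\]
Let $m$ be the power of two with $kQ^{209}\leq m<2kQ^{209}$, and put $w=17\log m$ and $\ell=\lceil2w/g\rceil$. The assumption on $g$ implies
\begin{equation}\label{eq:param}
\log(kQ^{211})\leq2^{g/3+1},\qquad\ell\leq w\leq2^{g/2},\qquad\ell\leq C\max\{1,(\log k)/g\}.
\end{equation}

By \citet{erdo63}, there is a $D$-regular graph $\mathcal G_0$ of girth at least $g$ with at most $D^g$ vertices. Replace each edge by a path with $\ell$ edges, called a \emph{thread}. The resulting graph $\mathcal G$ has girth at least $g\ell\geq2w$ and has $N\leq\ell D^{g+1}\leq Q$ vertices. We call its edge set $E$ and put $n=mN\leq kQ^{211}$. A vector $x\in\reals^n$ has one block $x_a\in\reals^m$ for each vertex $a$.

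A walk is \emph{nonbacktracking} if it never follows an edge by its reverse. Walks of length zero are included. Because of the girth, nonbacktracking walks of length at most $w$ repeat no edge, and those of length less than $w$ are determined by their endpoints. At most $2D^{t/\ell+1}$ nonbacktracking walks of length $t$ start at a given vertex. Since $w/\ell\leq g/2$, we get for every $j\geq1$
\begin{equation}\label{eq:count}
\#\{\text{nonbacktracking walks from }a\text{ with length in }[jw,(j+1)w)\}\leq2wD^{jg+1}\leq Q^j.
\end{equation}

Orient each edge $e$ arbitrarily, write $\bar e$ for its reverse, and draw independent random layers $V_e$. For $\theta\in[-1,1]^{E\times\{1,\ldots,m\}}$, define
\[
U_e(\theta)=\diag(\theta_e)V_e,\qquad U_{\bar e}(\theta)=U_e(\theta)^T.
\]
For a walk $\gamma=(e_1,\ldots,e_t)$, put $U_\gamma=U_{e_t}\cdots U_{e_1}$, with $U_\gamma=\idm$ if $t=0$.

Apply Lemma~\ref{lem:decay} with $d=Q^{16}$ along each nonbacktracking walk of length $w$. There are at most $Q^2<m$ such walks. We have $2K\leq m/d^{12}$ and $w^2\leq Q$. We can therefore \emph{fix} the layers so that, for all these walks,
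\begin{equation}\label{eq:decay}
\|U_\gamma(\theta)\|\leq Q^{-3}\qquad\text{whenever }\Card(\theta)\leq K.
\end{equation}

Define $M(\theta)\in\symm_n$ by
\begin{equation}\label{eq:M}
x^TM(\theta)x=\sum_{\gamma:\,a\to b}x_b^TU_\gamma(\theta)x_a,
\end{equation}
where the sum is over all nonbacktracking walks of length less than $w$. Every block of $M(\theta)$ is a contraction, so $\|M(\theta)\|\leq Q$. The diagonal blocks equal $\idm$, and the block of an edge $e$ equals $U_e(\theta)$.

Finally, let $\sigma$ be uniform on $\{-1,1\}^{E\times\{1,\ldots,m\}}$. The matrices $U_e(\sigma)$ are orthogonal. Define $\mathcal L\in\symm_n$ by
\[
x^T\mathcal Lx=\sum_{e:\,a\to b}\|x_b-U_e(\sigma)x_a\|_2^2,
\]
where each edge is counted once. This matrix has at most $2D+1=\kappa$ nonzero entries per row. Each edge contributes $2m-2\Tr U_e^TU_e=0$ to $\Tr M(\sigma)\mathcal L$, so
\begin{equation}\label{eq:traces}
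\Tr M(\sigma)\mathcal L=0,\qquad\Tr M(\sigma)=n,\qquad\Tr\mathcal L\leq Dn.
\end{equation}

\subsection{Spectral gap}
We use a trace argument of the kind developed for random signings of graphs by \citet{bilu06} and \citet{moha20}.

\begin{lemma}\label{lem:gap}
With probability at least $1-3/n$, we have $\mathcal L\succeq\idm/(6\ell^2)$.
\end{lemma}
\begin{proof}
Let $A_0$ be the block adjacency matrix of $\mathcal G_0$ whose blocks are the products $U_\gamma(\sigma)$ along the threads. Put $q=\lceil\log n\rceil$ and expand $\Tr A_0^{2q}$ over all closed walks of length $2q$ in $\mathcal G_0$. Each term has magnitude at most $m$. If a walk uses some thread an odd number of times, its term has mean zero, because negating $\sigma_e$ on one edge of that thread negates the term.

We count the other closed walks from a fixed vertex. Successively canceling backtracks leaves a nonbacktracking closed walk of some length $2j$. This walk still uses each edge an even number of times, so it covers a connected subgraph with at most $j$ edges. A depth-first traversal shows that there are at most $\sum_{i\leq j}(4D)^i\leq2(4D)^j$ such subgraphs containing the starting vertex.

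Let $h=\lfloor(g-1)/2\rfloor$. By the girth of $\mathcal G_0$, the reduced walk is determined by its positions at the times divisible by $h$. Within a given subgraph this leaves at most $(q+1)^{2j/h}\leq4^j$ choices, by~\eqref{eq:param}. To recover the original walk, label each step as surviving, opening a canceled pair or closing one, and specify the $q-j$ opening steps. The total count is at most
\[
\sum_{j=0}^q2(16D)^j\,3^{2q}D^{q-j}\leq3(144D)^q.
\]
Thus $\Expect\Tr A_0^{2q}\leq3n(144D)^q$. By Markov's inequality, $\|A_0\|\leq24\sqrt D\leq D/2$ except with probability $3n4^{-q}\leq3/n$.

Suppose that this bound holds. Given $x$, let $\mathcal E_\gamma$ be the contribution of a thread $\gamma:a\to b$ to $x^T\mathcal Lx$. The triangle and Cauchy--Schwarz inequalities give $\|x_b-U_\gamma x_a\|_2^2\leq\ell\mathcal E_\gamma$. Summing over threads and using $D\idm-A_0\succeq(D/2)\idm$, we obtain
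\[
\sum_{a\in\mathcal G_0}\|x_a\|_2^2\leq\frac{2\ell}{D}\,x^T\mathcal Lx.
\]
Similarly, each inner vertex $v$ of $\gamma$ satisfies $\|x_v\|_2^2\leq2\|x_a\|_2^2+2\ell\mathcal E_\gamma$. Hence
\[
\|x\|_2^2\leq2D\ell\sum_{a\in\mathcal G_0}\|x_a\|_2^2+2\ell^2x^T\mathcal Lx\leq6\ell^2x^T\mathcal Lx.\qedhere
\]
\end{proof}

\subsection{Positivity for sparse weights}
The next proof uses the recursion that underlies the Ihara--Bass formula; see for example \citet{wata09}.

\begin{lemma}\label{lem:sparse}
If $\Card(\theta)\leq K$, then $M(\theta)\succeq-\idm/Q$.
\end{lemma}
\begin{proof}
Let $M_\infty(\theta)$ be defined by~\eqref{eq:M} with no restriction on the length. By~\eqref{eq:decay}, a walk of length at least $jw$ has $\|U_\gamma(\theta)\|\leq Q^{-3j}$. The norm of a symmetric block matrix is at most the largest sum of block norms in a row. So~\eqref{eq:count} shows that the series converges absolutely, and that
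\[
\|M_\infty(\theta)-M(\theta)\|\leq\sum_{j\geq1}Q^{-2j}\leq1/Q.
\]
It remains to prove $M_\infty(\theta)\succeq0$. The same estimate holds uniformly for $t\theta$ with $t\in[0,1]$, so $M_\infty(t\theta)$ is continuous in $t$. It equals $\idm$ at $t=0$. It therefore suffices to show that it is nonsingular for every $t<1$.

Fix $t<1$, evaluate all matrices at $t\theta$, and suppose $M_\infty x=0$. For a directed edge $e$ leaving $a$, let $z_e$ be the sum of $U_\gamma x_v$ over all nonbacktracking walks $\gamma:v\to a$ whose last step is not $\bar e$, including the walk of length zero. Sorting walks by their last step gives
\[
(M_\infty x)_a=z_e+U_{\bar e}z_{\bar e}\qquad\text{and}\qquad(M_\infty x)_a=x_a+\sum_{f\text{ entering }a}U_fz_f.
\]
The first identity gives $\|z_e\|_2\leq t\|z_{\bar e}\|_2$ for every directed edge, so all $z_e$ vanish. The second then gives $x=0$.
\end{proof}

\subsection{Randomization}
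We now pass from sparse weights to the full sign vector by revealing only the signs that have a large conditional influence. This adapts the device of learning heavy queries, used in cryptography by \citet{bara09}.

\begin{lemma}\label{lem:conc}
For every fixed unit vector $x\in\reals^n$,
\[
\Prob\left[x^TM(\sigma)x<-2/Q\right]\leq2Q^3\exp(-kQ^2/32).
\]
\end{lemma}
\begin{proof}
Let $S\subset E\times\{1,\ldots,m\}$, and let $\theta$ equal $\sigma$ on $S$ and zero elsewhere. For a walk $\gamma=(e_1,\ldots,e_t)$ in~\eqref{eq:M}, telescoping gives
\[
U_\gamma(\sigma)-U_\gamma(\theta)=\sum_{j=1}^tU_{(e_{j+1},\ldots,e_t)}(\sigma)\,U_{e_j}(\sigma-\theta)\,U_{(e_1,\ldots,e_{j-1})}(\theta).
\]
There are at most $N^2w\leq Q^3$ pairs $r=(\gamma,j)$. Write $e(r)\in E$ for the edge underlying $e_j$. Then
\begin{equation}\label{eq:tele}
x^TM(\sigma)x-x^TM(\theta)x=\sum_r\xi_r,\qquad
\xi_r=\sum_{i:\,(e(r),i)\notin S}\sigma_{e(r),i}\,u^r_i\,v^r_i.
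\end{equation}
Here, if $\gamma$ runs from $a$ to $b$ and $e_j$ has the chosen orientation,
\[
u^r=U_{(e_{j+1},\ldots,e_t)}(\sigma)^Tx_b,\qquad v^r=V_{e(r)}U_{(e_1,\ldots,e_{j-1})}(\theta)x_a.
\]
For the other orientation, the factor $V_{e(r)}$ multiplies $u^r$ instead of $v^r$. Both vectors have norm at most one. The vector $v^r$ depends only on $\theta$. The vector $u^r$ does not depend on $S$. It does not depend on $\sigma_{e(r)}$ either, because $\gamma$ repeats no edge. Define
\[
\omega_{e,i}(\sigma)=\sum_{r:\,e(r)=e}(u^r_i)^2,\qquad\text{so that}\qquad\sum_{e,i}\omega_{e,i}\leq Q^3.
\]

Let $\mathcal B$ be the event in the statement, which we may assume nonempty, and set $\tau=4Q^3/K$. We choose $S$ by revealing signs one at a time. As long as some unrevealed index $(e,i)$ satisfies
\[
\Expect[\omega_{e,i}\mid\mathcal B,\ \text{revealed signs}]>\tau,
\]
we reveal the first such index in a fixed order. We also stop if the revealed signs are incompatible with $\mathcal B$. This defines a decision tree on the whole cube, and $S$ is the set of indices revealed at the leaf.

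The event $(e,i)\in S$ is a disjoint union of nodes of the tree at which the displayed inequality holds. Hence $\tau\Prob[(e,i)\in S\mid\mathcal B]\leq\Expect[\omega_{e,i}\mid\mathcal B]$. Summing over indices gives
\[
\Expect[\,|S|\mid\mathcal B]\leq Q^3/\tau=K/4.
\]
Next, put $\nu_r=\sum_{i:\,(e(r),i)\notin S}(u_i^rv_i^r)^2$. At a leaf, $v^r$ is fixed, and the stopping rule bounds the conditional mean of each $(u_i^r)^2$ in this sum by $\tau$. Therefore
\[
\Expect\Bigl[\sum_r\nu_r\Bigm|\mathcal B\Bigr]\leq\tau Q^3=4Q^6/K.
\]
By Markov's inequality, given $\mathcal B$, with probability at least $1/2$ we have both $|S|\leq K$ and $\sum_r\nu_r\leq16Q^6/K$. In that case Lemma~\ref{lem:sparse} and~\eqref{eq:tele} give $\sum_r\xi_r<-1/Q$, so some $\xi_r<-Q^{-4}$. We have shown that
\[
\tfrac12\Prob[\mathcal B]\leq\sum_r\Prob\left[\xi_r<-Q^{-4},\ \nu_r\leq16Q^6/K\right].
\]

The probabilities on the right are under the uniform distribution. Fix $r$, and condition on the leaf and on all signs of the edges other than $e(r)$. This fixes $S$, $u^r$, $v^r$ and $\nu_r$, while the signs appearing in $\xi_r$ remain independent and uniform. Hoeffding's inequality bounds each probability by $\exp(-K/(32Q^{14}))=\exp(-kQ^2/32)$.
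\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:core}]
The unit vectors with at most $k$ nonzero entries have a $1/(2Q^2)$-net of size at most $(5nQ^2)^k\leq e^{kQ}$. By Lemmas~\ref{lem:gap} and~\ref{lem:conc}, some $\sigma$ satisfies both $\mathcal L\succeq\eta\idm$, where $\eta=1/(6\ell^2)$, and $x^TM(\sigma)x\geq-2/Q$ on the net. Since $\|M(\sigma)\|\leq Q$, we get $x^TM(\sigma)x\geq-3/Q$ for every unit vector with $\Card(x)\leq k$. The matrices
\[
M=\frac{M(\sigma)+(3/Q)\idm}{1+3/Q},\qquad Z=\frac{\mathcal L-\eta\idm}{\Tr(\mathcal L-\eta\idm)}
\]
then satisfy (a) and (b). By~\eqref{eq:traces} and~\eqref{eq:param}, the inner product of the two numerators is at most $-\eta n+3Dn/Q\leq-\eta n/2$. Hence $\Tr MZ\leq-\eta/(4D)$, and (c) follows from the last inequality in~\eqref{eq:param}.
\end{proof}

\section{Tightness}\label{s:tight}
The matrix $Z$ of Proposition~\ref{prop:core} has bounded $\ell_1$ norm, while the relaxation allows $\ell_1$ norm $k$. Duplicating variables uses this room and multiplies the violation in (c) by the number of copies.

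\begin{theorem}\label{th:main}
There are absolute constants $c,C>0$ with the following properties.
\begin{enumerate}
\item[(i)] If $k\geq4$ and $p\geq k^2(\log k)^C$, then
\[
c\,k\min\left\{1,\frac{\log(p/k^2)}{\log k}\right\}^2\leq\Gamma(k,p)\leq C\,k\min\left\{1,\frac{\log(p/k^2)}{\log k}\right\}^2.
\]
\item[(ii)] If $4\leq k\leq p$, then
\[
\frac{\min\{k,p/k\}}{(\log k)^C}\leq\Gamma(k,p)\leq3\min\{k,p/k\}.
\]
\item[(iii)] If $p\geq16$, then
\[
\frac{\sqrt p}{(\log p)^C}\leq\max_{2\leq k\leq p}\Gamma(k,p)\leq\frac{C\sqrt p}{\log p}.
\]
\end{enumerate}
The lower bounds hold for matrices $A$ with zero diagonal, and are witnessed by feasible points of~\eqref{eq:relax} with at most $k$ nonzero entries per row.
\end{theorem}
\begin{proof}
Take $M$ and $Z$ from Proposition~\ref{prop:core}, and write (c) as $\Tr MZ\leq-\beta$ with $\beta=c\min\{1,g/\log k\}^2\leq1$. Let $t=\lfloor\min\{k/\kappa,p/n\}\rfloor$ and suppose first that $t\geq1$. With $J$ the $t\times t$ matrix of ones, define
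\[
A=\idm_{nt}-M\otimes J,\qquad Z'=\frac1t\,Z\otimes J,
\]
and pad both with zeros to dimension $p$. The diagonal of $A$ is zero.

We have $x^T(M\otimes J)x=\bar x^TM\bar x$, where $\bar x_i$ is the sum of the $t$ coordinates of $x$ in group $i$. Since $\Card(\bar x)\leq\Card(x)$, property (a) gives $\lk(A)\leq1$. The matrix $Z'$ is positive semidefinite, has trace one, and has at most $\kappa t\leq k$ nonzero entries per row. It is feasible in~\eqref{eq:relax}, because
\[
\|Z'\|_1\leq\sum_{i,j:\,Z'_{ij}\neq0}\frac{Z'_{ii}+Z'_{jj}}2\leq k.
\]
Its value is $\Tr AZ'=1-t\Tr MZ\geq\beta(1+t)$. Thus
\begin{equation}\label{eq:lower}
\Gamma(k,p)\geq c\,\min\left\{1,\frac g{\log k}\right\}^2\min\left\{k,\frac p{2^{C_1g}k}\right\},
\end{equation}
where $C_1$ is the constant in the bound on $n$ in Proposition~\ref{prop:core}. If $t=0$, the right side is at most one for small $c$, and $A=e_1e_2^T+e_2e_1^T$ suffices.

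For the lower bound in (i), take $g=\lfloor\log(p/k^2)/C_1\rfloor$ in~\eqref{eq:lower}. This is admissible when $C$ is large enough, since $\log\log k\geq1$. For (ii), take $g=\lceil100+3\log\log k\rceil$. For (iii), apply (ii) with $k=\lfloor\sqrt p\rfloor$ and increase $C$.

The upper bound in (ii) follows from Proposition~\ref{prop:basic}. For the other two, set $u=p\log^2k/k^2$. If $u\geq1$, Proposition~\ref{prop:upper} with $\delta=1/u$ gives
\begin{equation}\label{eq:upper}
\Gamma(k,p)\leq Ck\,\frac{\log^2(4u)}{\log^2k}=C\,\frac{\sqrt p}{\log k}\cdot\frac{\log^2(4u)}{\sqrt u}.
\end{equation}
In (i) we have $u\geq1$ and $\log(4u)=O(\log(p/k^2))$, so the claim follows from~\eqref{eq:upper} and $\Gamma(k,p)\leq k$. In (iii), the bound $\Gamma(k,p)\leq k$ handles $k\leq p^{1/4}$. For larger $k$, use~\eqref{eq:upper} if $u\geq1$, and use $3p/k=3\sqrt{pu}/\log k$ if $u<1$.
\end{proof}

The lower bounds apply to every strengthening of~\eqref{eq:relax} that retains the positive semidefinite matrices of trace one with at most $k$ nonzero entries per row. For instance, they survive the addition of the valid constraint $Z\preceq k\diag(Z_{11},\ldots,Z_{pp})$.

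The theorem also has an interpretation in terms of designs. If $X$ has unit columns, its lower restricted isometry constant of order $k$ is $\lk(\idm-X^TX)$. Every symmetric matrix with zero diagonal is a positive multiple of such a matrix $\idm-X^TX$, with $X$ square. So Theorem~\ref{th:main} gives the worst factor by which~\eqref{eq:relax} overestimates this one-sided constant, when the number of rows is unrestricted.

\section{Structured Matrices}\label{s:struct}
We close with two classes on which the relaxation does better. The first bound follows the column truncation argument of \citet{chan16}.

\begin{proposition}
If $A\succeq0$ and $2\leq k\leq p$, then $SDP_k(A)\leq2\sqrt k\,\lk(A)$. In particular, the ratio on positive semidefinite matrices is $O(p^{1/3})$.
\end{proposition}
\begin{proof}
Scale $A$ so that $\lk(A)=1$. By Cauchy--Schwarz, $|e_i^TAx|\leq1$ for every unit vector with $\Card(x)\leq k$. Any $k$ entries of a row therefore have Euclidean norm at most one. So each row has fewer than $k$ entries of magnitude above $k^{-1/2}$, and their magnitudes sum to at most $\sqrt k$. These entries form a symmetric matrix of norm at most $\sqrt k$. The other entries contribute at most $k^{-1/2}\|Z\|_1\leq\sqrt k$ to $\Tr AZ$. Finally, $\min\{2\sqrt k,3p/k\}=O(p^{1/3})$.
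\end{proof}

For a design $X$ and a response $y$, \citet{bach10} show that every regression on $k$ variables has squared residual at least $y^Ty-\rho$ exactly when $\lk(B)\leq0$, where $B=X^T(yy^T-\rho\idm)X$. If $X$ has unit columns, then $\diag(B)\geq-\rho$. Over all symmetric matrices with $\lk(B)\leq0$ and $\diag(B)\geq-\rho$, the supremum of $SDP_k(B)$ is $(\Gamma(k,p)-1)\rho$. Subset selection matrices have at most one positive eigenvalue, and this makes their error much smaller.

\begin{proposition}
Let $X$ have unit columns, and let $\rho>0$, $2\leq k\leq p$ and $B=X^T(yy^T-\rho\idm)X$. If $\lk(B)\leq0$, then $SDP_k(B)\leq2\rho$.
\end{proposition}
\begin{proof}
Let $b=X^Ty$ and let $Z$ be feasible. If $b^TZb=0$, then $\Tr BZ\leq0$. Otherwise put $x=Zb/\sqrt{b^TZb}$. Then $xx^T\preceq Z$ and $(b^Tx)^2=b^TZb$, so $\Tr BZ\leq x^TBx$. With $s=\mathrm{sign}(x)$, we have $\|x\|_1^2\leq s^TZs\leq k$. Applying~\eqref{eq:maurey} to $B+\rho\idm$ gives $x^TBx\leq\rho k/(k-1)\leq2\rho$.
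\end{proof}

An analysis of this subset selection test through general sparse eigenvalue bounds must therefore allow an error of order $\Gamma(k,p)\rho$. Using the rank-one positive part of $B$ reduces the error to $2\rho$.

{\small
\begin{thebibliography}{99}
\bibitem[arXiv:2612.34631(2026)]{doc26}
Factor widths and compositions of DOC maps. Preprint arXiv:2612.34631, 2026.

\bibitem[Bach et~al.(2010)]{bach10}
F.~Bach, S.~D. Ahipa\c{s}ao\u{g}lu, and A.~d'Aspremont. Convex relaxations for subset selection. arXiv:1006.3601, 2010.

\bibitem[Bandeira et~al.(2024)]{band24}
A.~S. Bandeira, D.~G. Mixon, and S.~Steinerberger. A lower bound for the Balan--Jiang matrix problem. arXiv:2405.06154, 2024.

\bibitem[Barak and Mahmoody-Ghidary(2009)]{bara09}
B.~Barak and M.~Mahmoody-Ghidary. Merkle puzzles are optimal. In \emph{CRYPTO}, 2009.

\bibitem[Bilu and Linial(2006)]{bilu06}
Y.~Bilu and N.~Linial. Lifts, discrepancy and nearly optimal spectral gap. \emph{Combinatorica}, 26, 2006.

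\bibitem[Blekherman et~al.(2020)]{blek20}
G.~Blekherman, S.~S. Dey, M.~Molinaro, and S.~Sun. Sparse PSD approximation of the PSD cone. arXiv:2002.02988, 2020.

\bibitem[Chan et~al.(2016)]{chan16}
S.~O. Chan, D.~Papailiopoulos, and A.~Rubinstein. On the approximability of sparse PCA. In \emph{COLT}, 2016. arXiv:1507.05950.

\bibitem[Charikar et~al.(2009)]{char09}
M.~Charikar, K.~Makarychev, and Y.~Makarychev. Integrality gaps for Sherali--Adams relaxations. In \emph{STOC}, 2009.

\bibitem[Cifuentes and Li(2026)]{cifu26}
D.~Cifuentes and Z.~Li. Solving sparsity constrained PCA, regression, and QCQP via the spartrahedron. arXiv:2603.18215, 2026.

\bibitem[d'Aspremont et~al.(2007)]{dasp07}
A.~d'Aspremont, L.~El~Ghaoui, M.~I. Jordan, and G.~R.~G. Lanckriet. A direct formulation for sparse PCA using semidefinite programming. \emph{SIAM Review}, 49, 2007.

\bibitem[Del~Pia and Zhou(2025)]{delp25}
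A.~Del~Pia and D.~Zhou. A randomized algorithm for sparse PCA based on the basic SDP relaxation. arXiv:2507.09148, 2025.

\bibitem[Erd\H{o}s and Sachs(1963)]{erdo63}
P.~Erd\H{o}s and H.~Sachs. Regul\"are Graphen gegebener Taillenweite mit minimaler Knotenzahl. \emph{Wiss. Z. Martin-Luther-Univ. Halle-Wittenberg}, 12, 1963.

\bibitem[Guruswami et~al.(2010)]{guru10}
V.~Guruswami, J.~R. Lee, and A.~Razborov. Almost Euclidean subspaces of $\ell_1^N$ via expander codes. \emph{Combinatorica}, 30, 2010.

\bibitem[Krauthgamer et~al.(2015)]{krau15}
R.~Krauthgamer, B.~Nadler, and D.~Vilenchik. Do semidefinite relaxations solve sparse PCA up to the information limit? \emph{Annals of Statistics}, 43, 2015.

\bibitem[Li and Xie(2020)]{li20}
Y.~Li and W.~Xie. Exact and approximation algorithms for sparse PCA. Preprint, 2020.

\bibitem[Mohanty et~al.(2020)]{moha20}
S.~Mohanty, R.~O'Donnell, and P.~Paredes. Explicit near-Ramanujan graphs of every degree. In \emph{STOC}, 2020.

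\bibitem[O'Donnell and Schramm(2019)]{odon19}
R.~O'Donnell and T.~Schramm. Sherali--Adams strikes back. In \emph{Computational Complexity Conference}, 2019.

\bibitem[Pisier(1981)]{pisi81}
G.~Pisier. Remarques sur un r\'esultat non publi\'e de B.~Maurey. \emph{S\'eminaire d'Analyse Fonctionnelle}, 1980--1981.

\bibitem[Watanabe and Fukumizu(2009)]{wata09}
Y.~Watanabe and K.~Fukumizu. Graph zeta function in the Bethe free energy and loopy belief propagation. In \emph{NIPS}, 2009.
\end{thebibliography}}

\end{document}
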